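# WHEN THE PAST IS A STACK: LEARNING PROBABILISTIC CONTEXT-FREE GRAMMARS FROM UNCOMMITTED DRAFTS IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

History-based speculative decoders store what the target model predicted on branches that were never committed. We prove that such evidence, if the decoder chooses the branches, suffices to learn every probabilistic context-free grammar. Suppose that the target generates strings of length $n$ over $V$ tokens from an unknown, possibly ambiguous grammar in Chomsky normal form with $S$ nonterminals. Our algorithm, **INLAY**, reads next-token probabilities or samples at prefixes of its choice. In time $(nSV/\varepsilon)^{O(\log^2 n)}$ it outputs an autoregressive model within total variation distance $\varepsilon$ of the target. The output need not be a grammar. The algorithm sees no parse trees and makes no rank or identifiability assumption. To our knowledge, it is the first subexponential algorithm for this problem. If an arbitrary distribution is mixed into the target with constant weight $\eta<1$, the error is at most $\eta+\varepsilon$. After this quasi-polynomial warm-up, a context-free target can be sampled losslessly in $\lceil n/B\rceil+1/n$ expected rounds of $B$ verified nodes, where $\lceil n/B\rceil$ rounds are necessary.

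## 1 INTRODUCTION

Speculative decoding lets a target model check many drafted tokens in one pass (Leviathan et al., 2023). Model-free drafters build these drafts from the target's earlier predictions (Luo et al., 2025). RECAP (Anonymous, 2027) keeps the predictions of accepted and rejected nodes and scores how well they transfer to a new prefix. In its traced replies, 45.6% of the accepted draft tokens were available only from rejected nodes. Its theory, however, treats a single round and assumes an accurate scorer. This leaves open which targets can be learned from such evidence at all.

The question is hardest for nested text, such as the lists and code in RECAP's case studies. If the past acts on the future through a few hidden states, conditional queries suffice for learning (Mahajan et al., 2023; Liu & Moitra, 2024). In nested text the past acts through a stack. Uniform binary palindromes, for example, have a grammar of constant size, but their prefix–continuation matrix has rank $2^{n/2}$.

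Two obstacles arise. First, *constituents are hidden*. A span is a constituent in some derivations and cuts across constituents in others, and the verifier reports only their sum. Second, *approximations compound*. If models of two halves each dilute the correct distribution by a factor $\Lambda$, their product dilutes it by $\Lambda^2$, and the loss on the whole string is exponential.

**INLAY** overcomes the first obstacle without parsing. It fits what it can on a span and passes the residual to a random part of that span. It overcomes the second by placing new text inside contexts that the target generated earlier. The verifier's scores on these strings reset the dilution to a fixed polynomial at every level. The results are as follows.

❶ ***Learning Arbitrary Grammars.*** The length-$n$ distribution of every probabilistic context-free grammar (PCFG) in Chomsky normal form can be learned, improperly and in total variation, from next-token queries in quasi-polynomial time.

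❷ ***Robustness.*** The target need only contain the grammar as a mixture component of weight at least $1/K$, at a cost of $K^{O(\log^2 n)}$. Sampled tokens can replace exact probabilities.

❸ ***Optimal Round Count.*** On context-free targets, the learned drafter attains the minimum number of verification rounds up to an additive $1/n$. This count excludes the warm-up and the drafter's own computation, both of which are quasi-polynomial.

## 2 RELATED WORK

**Learning Sequence Models from Queries.** Angluin (1987) learned finite automata from queries and counterexamples. Mahajan et al. (2023) learned hidden Markov models from exact conditional probabilities, and Liu & Moitra (2024) learned all low-rank distributions from conditional samples. These are the closest results to ours. They run in time polynomial in the rank, so they are faster on hidden Markov models but exponential on grammars. Quantum tomography has related algorithms for matrix product states and tree tensor networks (Bakshi et al., 2024; Cedillo Vayson de Pradenne & Cotler, 2026). Such a network has one tree, whereas a grammar sums over exponentially many.

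**Grammatical Inference.** Known learners use structural information (Sakakibara, 1990; Nitay et al., 2021) or restrict the grammar (Clark, 2006; Clark & Fijalkow, 2020). From text alone, even automata are as hard to learn as noisy parities (Kearns et al., 1994). Angluin & Kharitonov (1995) proved cryptographic hardness for grammars with membership queries. Their test distribution is adversarial, while ours is the target's own.

**Theory of Speculative Decoding.** Recent analyses relate accepted length to entropy (Pankratov & Alistarh, 2025), cross-entropy (Pan, 2026), or a drafter's regret (Qian et al., 2026). We study the cost of obtaining an accurate drafter.

**Borrowed Tools.** We use the balancing of derivations by Ruzzo (1980) and Valiant et al. (1983), the fitting argument of Frieze & Kannan (1999) and Trevisan et al. (2009), and online gradient descent (Zinkevich, 2003). Our sampler follows Gore et al. (1997), who sample from a *known* grammar. Building correlations from short pieces goes back to Goldreich & Levin (1989), and Eq. 5 is a capped form of the log-optimality condition of Bell & Cover (1980). The new steps are the analysis of the random descent (Lemma 3.3) and the reset of the dilution (Lemmas 3.2 and 3.4).

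## 3 THE PROPOSED INLAY

**Problem Formulation.** Fix a prompt, a vocabulary $\Sigma$ of size $V\ge2$, and a length $n\ge2$. The target is a distribution $p$ on $\Sigma^n$. A *query* returns $p(\cdot\mid x)$ for a chosen prefix $x$; at impossible prefixes this is an arbitrary fixed distribution. Thus $n$ queries suffice to draw a string or to evaluate $p(z)$.

A *grammar* has $S$ nonterminals and nonnegative weights on rules $A\to A'A''$ and $A\to a$. Its distribution $m$ gives each $z\in\Sigma^n$ probability proportional to the total weight of the derivations of $z$. This includes hidden Markov models and PCFGs in Chomsky normal form conditioned on length $n$. A padding token handles lengths at most $n$.

Given $S$, $K\ge1$ and $0<\varepsilon\le1/2$, we seek an autoregressive model $q$ with

$$\mathrm{TV}(p,q)\le \mathrm{TV}(p,m)+\varepsilon,\qquad\text{provided that } m\le Kp \text{ pointwise.}\tag{1}$$

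We write $P=nSVK/\varepsilon$. Running times count arithmetic operations on real numbers.

### 3.1 Framework Overview

A *region* is a nonempty subset of $[n]$ that is a union of at most two intervals. A *split* of a region $R$ is an ordered pair $(X,Y)$ of regions that partition it. There are at most $n^4$ regions, so each has at most $n^4$ splits. For $x\in\Sigma^R$ and a context $c\in\Sigma^{[n]\setminus R}$, let $c[x]$ be the combined string. For a function $r$ and a measure $\sigma$, write

$$\langle r,\sigma\rangle=\sum_x r(x)\sigma(x),\qquad |\sigma|=\langle1,\sigma\rangle,\qquad \|r\|_\sigma^2=\langle r^2,\sigma\rangle .$$

A function is *explicit* if a stored circuit computes it without queries. A *probe* is a function into $[-1,1]$ that we can evaluate, possibly with queries.

A *node* is a pair $v=(R,h)$ of a region and a layer $0\le h\le D$, where $D=4\lceil\log_2n\rceil$. It holds an explicit positive measure $Q_v$ on $\Sigma^R$, called its *reference*, and a list $U_v$ of explicit probes, called its *dictionary*. If $|R|=1$ or $h=0$, the node is *terminal* and $Q_v$ is uniform. Otherwise, abbreviate the children $(X,h-1)$ and $(Y,h-1)$ by $X$ and $Y$, and let

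$$\mu_v=\text{the average of } Q_X\otimes Q_Y \text{ over the splits of } R.\tag{2}$$

The construction will ensure

$$\tfrac14\le|Q_v|\le1,\qquad Q_v\ge\mu_v/2.\tag{3}$$

The parameters are fixed in the following order:

$$\begin{gathered}
N=5(D+1)S^3n^5,\qquad L=8NK/\varepsilon,\qquad L_1=2L+2,\\
k_0=\lceil 2L\ln(100N)\rceil,\qquad j_0=\lceil\log_2(2LV^n)\rceil,\qquad M=k_0(j_0+1),\\
\Lambda=\max\{V,16ML_1^2\},\qquad \Gamma=6000NL_1\sqrt\Lambda,\\
\delta_h=\tfrac{\varepsilon}{16}\Gamma^{h-D},\qquad T_h=2L_1/\delta_h,\qquad J=\lceil(\Gamma^Dn^4N\Lambda^2/\delta_0)^2\rceil,\qquad \theta=\delta_0/(J\Lambda).
\end{gathered}$$

The quantities in the first three lines are $P^{O(1)}$. Those in the last line, and their reciprocals, are at most $P^{O(\log n)}$.

### 3.2 Collecting Evidence by Random Descent

**Fitting.** The procedure $\mathrm{Fit}(v,\nu,\mathcal E,r)$ takes a nonterminal node, a measure $\nu\in\{\mu_v,Q_v\}$, a list $\mathcal E$ of explicit probes, and a probe $r$. Its *tests* are the signed measures $\nu u$ for $u\in\mathcal E$, together with $(Q_Xu_1)\otimes(Q_Yu_2)$ for all splits $(X,Y)$, all $u_1\in U_X$ and all $u_2\in U_Y$.

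1. Start with $\hat r=0$. Estimate $\langle r-\hat r,\tau\rangle$ to within $\theta/4$ for every test $\tau$. If an estimate exceeds $3\theta/4$ in absolute value, add $\pm\frac{\theta}{8n^8}\,\tau/\nu$ to $\hat r$, using the sign of that estimate. Clip $\hat r$ to $[-1,1]$, and repeat until no estimate is this large.
2. Choose a uniform split $(X,Y)$ and draw $y$ from $Q_Y/|Q_Y|$. Call $\mathrm{Descend}\big(X,\tfrac12(r-\hat r)(\cdot,y)\big)$, and return $\hat r$.

**Descending.** If $|R|=1$, then $\mathrm{Descend}(v,r)$ appends $r$ to $U_v$ as a table of $V$ values. At a nonterminal node it appends $\mathrm{Fit}(v,Q_v,U_v,r)$. At other nodes it does nothing. Each descent follows one path and adds at most one function per layer.

### 3.3 Building References from Stored Contexts

**Runs.** A *run* at a nonterminal node $v$ empties all dictionaries and sets $\omega_1=0$. For $k=1,\dots,J$, it receives a probe $r_k$ and computes

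$$\hat r_k=\mathrm{Fit}\big(v,\mu_v,\{\omega_k/\sqrt J\},r_k\big),\qquad \omega_{k+1}=\big(\omega_k+\hat r_k/\sqrt J\big)_+ .\tag{4}$$

It returns the explicit function $\bar\omega=\frac1J\sum_k\omega_k$, which takes values in $[0,\sqrt J]$.

**Stored Contexts.** Draw $k_0$ strings from $p$. For a region $R$, each of them supplies a context $c$. The *candidates* for $R$ are the $M$ measures

$$b(x)=L\,2^j\,p(c[x]),\qquad 0\le j\le j_0 .$$

For each candidate, put $\beta=b/\mu_v$ and perform a run at $v=(R,h)$ with the probes

$$r_k=\frac1{T_h}\Big(\frac{\beta}{\omega_k+\beta/T_h}-1\Big),\tag{5}$$

where $0/0=0$. Let $\bar\omega_b$ be its output. Estimate $Z_b=\langle\bar\omega_b+1,\mu_v\rangle$ by some $\hat Z_b\in[Z_b,2Z_b]$, and set

$$Q_v=\mu_v\cdot\Big(\frac12+\frac1{2M}\sum_b\frac{\bar\omega_b+1}{\hat Z_b}\Big).\tag{6}$$

Eq. 3 follows by induction, and it gives $1/16\le|\mu_v|\le1$.

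### 3.4 Overall Pipeline

**INLAY** builds the references of layers $1,\dots,D-1$ in order. It then performs one run at $v=([n],D)$ with

$$r_k=\mathbf 1\{\mu_v\omega_k<p\}-\chi_k .\tag{7}$$

Here $\chi_k=1$ if an estimate of $\langle\omega_k,\mu_v\rangle$ with accuracy $\delta_D$ exceeds $1$, and $\chi_k=0$ otherwise. The learned distribution is $q^\circ\propto\mu_v(\bar\omega+\delta_D)$. The output $q$ predicts each token from estimates of the prefix probabilities of $q^\circ$. Appendix A.2 implements all estimates and draws.

### 3.5 Theoretical Analysis

Fix a grammar distribution $m\le Kp$. The objects defined below belong to the analysis and are unknown to the algorithm. Appendix A contains the proofs. Lemmas 3.3 and 3.4 refer to the process with accurate estimates, as defined in Appendix A.2.

**Lemma 3.1 (balanced form).** *There is a set of at most $N$ gates, each consisting of a node $(R,h)$ and a distribution $m_A$ on $\Sigma^R$, with the following properties. A root gate at $([n],D)$ has distribution $m$. Every gate with $|R|\ge2$ has $h\ge1$ and is a convex combination*

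$$m_A=\sum_i\lambda_i\,m_{A_{i1}}\otimes m_{A_{i2}},\tag{8}$$

*where $A_{i1},A_{i2}$ are gates of layer $h-1$ on a split of $R$.*

Gates with $|R|=1$ are called *leaves*. We can sample from $m$ by starting at the root and choosing terms of Eq. 8 recursively. Let $w_A$ be the probability that this process visits $A$.

**Definition 3.1.** *A gate is heavy if $w_A\ge\varepsilon/(4N)$, and light otherwise. An envelope of $A$ is a measure $b\ge m_A$ with $|b|\le2L$.*

**Lemma 3.2.** *With probability at least $0.99$, every heavy gate has an envelope among the candidates for its region.*

An envelope can be evaluated only by calling the target. The references are to replace envelopes by explicit measures, in the following sense.

**Definition 3.2.** *Layers are covered in increasing order. Put $m'_A=0$ for a light gate, $m'_A=m_A$ for a heavy leaf, and $m'_A=\sum_i\lambda_i\tilde m_{A_{i1}}\otimes\tilde m_{A_{i2}}$ for any other gate. Layer $h$ is covered if every gate $A$ at a node $v$ of that layer has a measure $0\le\tilde m_A\le m'_A$ with*

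$$\|\tilde m_A/Q_v\|_{Q_v}^2\le\Lambda,\qquad |m'_A-\tilde m_A|\le\delta_h.\tag{9}$$

For leaves and light gates we take $\tilde m_A=m'_A$. This satisfies Eq. 9 because $\Lambda\ge V$, so layer $0$ is covered. By induction, $m'_A\le m_A$.

**Lemma 3.3 (regret against hidden gates).** *Suppose that the layers below $h$ are covered. Let $A$ be a heavy non-leaf gate at a node $v$ of layer $h$. For any rule that chooses the probes from the past, a run at $v$ satisfies*

$$\frac1J\sum_{k=1}^J\langle r_k,\;m'_A-\mu_v\omega_k\rangle\le\frac1{T_h}\tag{10}$$

*with probability at least $1-1/(100N)$.*

**Lemma 3.4 (reset).** *If a candidate $b$ is an envelope of $A$ and its run satisfies Eq. 10, then some $\tilde m_A$ satisfies Eq. 9.*

**Remark 3.1.** Relative to $\mu_v$, the second moment of $m'_A$ is bounded only by $n^4\Lambda^2$. Lemma 3.4 brings it back to $\Lambda$, while the discarded mass grows by only a factor $\Gamma$ per layer. If either $\Lambda$ or the required precision were squared at each layer, the algorithm would take exponential time.

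**Theorem 3.1.** *INLAY makes $P^{O(\log n)}$ queries and runs in time $P^{O(\log^2n)}$. Its output $q$ computes each next-token distribution in time $P^{O(\log^2n)}$ without queries. For every grammar with at most $S$ nonterminals whose distribution satisfies $m\le Kp$,*

$$\mathrm{TV}(p,q)\le\mathrm{TV}(p,m)+\varepsilon$$

*holds with probability at least $0.9$.*

**Remark 3.2.** A context-free target is the case $p=m$ and $K=1$. If $p=(1-\eta)m+\eta p'$ for an arbitrary distribution $p'$, then $K=1/(1-\eta)$ gives error at most $\eta+\varepsilon$.

**Theorem 3.2.** *Theorem 3.1 holds, with probability at least $0.89$ and with $3\varepsilon$ in place of $\varepsilon$, if each query returns only a sampled next token.*

**Theorem 3.3.** *Suppose that $q$ satisfies Eq. 1. Speculative sampling with drafter $q$ and $B$ verified nodes per round produces an exact sample of $p$. Its expected number of rounds is at most*

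$$\lceil n/B\rceil+2n\big(\mathrm{TV}(p,m)+\varepsilon\big).$$

**Remark 3.3.** For $p=m$ and $\varepsilon=1/(2n^2)$, the bound is $\lceil n/B\rceil+1/n$. A round with $B$ nodes commits at most $B$ tokens, so $\lceil n/B\rceil$ rounds are necessary.

## 4 CONCLUSION

Predictions on uncommitted branches suffice to learn every context-free target in quasi-polynomial time, even when its rank is exponential and its parses are ambiguous. Two questions remain: whether polynomial time is possible, and whether the condition $m\le Kp$ can be removed.

## APPENDIX

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 Gates and Envelopes

**Proof of Lemma 3.1.** A *labelled span* is a nonterminal together with an interval. For a labelled span $A$, let $I(A)$ give each string on its interval the total weight of its derivations from $A$. For $A'$ with a properly smaller interval inside that of $A$, let $H(A\setminus A')$ be the corresponding weight when $A'$ is left unexpanded. This is a measure on the remaining positions, which form a region. Put $H(A\setminus A)=1$. The *size* of an item is its number of positions.

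Let $I(A)$ have size $s\ge2$. Every derivation has a unique deepest vertex $E$ of length greater than $s/2$. Its children $F,G$ have length at most $s/2$. Summing over these choices gives

$$I(A)=\sum \mathrm{wt}(E\to FG)\;H(A\setminus E)\otimes\big[I(F)\otimes I(G)\big].$$

Now let $H(A\setminus A')$ have size $s\ge2$. On the path from $A$ to $A'$, let $E$ be the last vertex for which $A\setminus E$ has size at most $s/2$. Let $F$ be its child on the path and $G$ its other child. Then $F\setminus A'$ has size less than $s/2$, and

$$H(A\setminus A')=\sum \mathrm{wt}(\text{rule at }E)\;H(A\setminus E)\otimes\big[I(G)\otimes H(F\setminus A')\big].$$

Take as gates all items and all bracketed products. Each is defined on a region, and there are at most $5S^3n^5$ of them. Omit factors equal to $1$. If a whole term then reduces to $I(G)$, substitute the expansion of $I(G)$. Every gate of size at least two is now a nonnegative combination of products of two gates.

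Give gates of size one height $0$. By induction on $t\ge1$, items of size at most $2^t$ have height at most $4t-2$ if they are of type $I$, and at most $4t$ if they are of type $H$. So all gates used by the root have height at most $D$. Discard gates of zero mass and normalize the others. Finally, place a copy of each gate in every layer from its height to $D$. □

**Proof of Lemma 3.2.** Let $A$ be heavy, with region $R$. Given that the sampling process visits $A$, the tokens in $R$ have law $m_A$ and are independent of the context. Let $O_A$ be the conditional law of the context. Then

$$Kp(c[x])\ge m(c[x])\ge w_A\,O_A(c)\,m_A(x).\tag{11}$$

Let $p(c)$ denote the marginal probability of $c$, and call $c$ *good* if $O_A(c)\ge p(c)/2$. The other contexts have $O_A$-mass at most $1/2$. Summing Eq. 11 over $x$ and over good $c$ shows that good contexts have $p$-mass at least $w_A/(2K)\ge1/L$. Contexts with $p(c)<V^{-n}/(2L)$ have total mass at most $1/(2L)$.

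Hence, with probability at least $1/(2L)$, a sampled context is good and some $0\le j\le j_0$ satisfies $1\le2^jp(c)\le2$. For this $j$, Eq. 11 gives $m_A(x)\le Lp(c[x])/p(c)\le b(x)$, and $|b|\le2L$. All $k_0$ samples fail with probability at most $1/(100N)$. A union bound over the gates completes the proof. □

### A.2 Estimates, Samples and Cost

**Termination of Fit.** By Eqs. 2 and 3, every test satisfies $|\tau(x)|\le2n^4\nu(x)$. If the estimates are accurate, the test chosen for an update has correlation at least $\theta/2$ with $r-\hat r$. Clipping cannot increase the distance to $r$. So the update decreases $\|r-\hat r\|_\nu^2$ by at least

$$2\cdot\frac{\theta}{8n^8}\cdot\frac\theta2-\Big(\frac\theta{8n^8}\Big)^2 4n^8=\frac{\theta^2}{16n^8}.$$

There are therefore at most $16n^8/\theta^2$ updates. At termination,

$$|\langle r-\hat r,\tau\rangle|\le\theta\qquad\text{for every test }\tau.\tag{12}$$

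Every explicit function is built from earlier ones, evaluated on restrictions of the same string. They all fit into one circuit of size $P^{O(\log n)}$.

**Lemma A.1.** *Let $\sigma$ be a reference, a measure $\mu_v$, or the final measure $\mu_v(\bar\omega+\delta_D)$. Fix the tokens at any set of positions, and let $0<\eta,\zeta<1/2$. Without queries, one can compute a number $\hat Z$ and a sampler with law $\rho$ on the consistent strings such that, with probability at least $1-\zeta$,*

$$e^{-\eta}\sigma(x)\le\hat Z\rho(x)\le e^{\eta}\sigma(x)\qquad\text{for all consistent }x.$$

*The computation and each draw take expected time $P^{O(\log^2n)}\eta^{-2}\log(1/\zeta)$.*

**Proof.** Uniform measures are handled exactly. Every other measure in question has the form $\mu_v\omega$ with $\omega$ explicit. By Eq. 6 and $\hat Z_b\ge1/16$, the function $\omega$ has known positive lower and upper bounds whose ratio is at most $W=40\sqrt J/\delta_D$. Call the upper bound $\omega_{\max}$.

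Suppose that the claim holds in layer $h-1$ with error $\eta_{h-1}$. Choose a split with probability proportional to $\hat Z_X\hat Z_Y$ and sample both parts. Together with the average $\hat Z_\mu$ of these products, this represents $\mu_v$ with error $2\eta_{h-1}$.

Accept the sample with probability $\omega/\omega_{\max}$, and repeat until acceptance. The acceptance probability $a$ is at least $1/W$. So $O(W\eta_0^{-2}\log(n/\zeta))$ trials give an estimate $\hat a$ within a factor $e^{\eta_0}$, simultaneously at all nodes. With $\hat Z=\hat Z_\mu\,\omega_{\max}\,\hat a$, the error is $\eta_h=2\eta_{h-1}+\eta_0$. Take $\eta_0=\eta/2^{D+1}$. A draw uses $O((2W)^D)=P^{O(\log^2n)}$ circuit evaluations in expectation. □

Averaging over these draws and applying Hoeffding's inequality gives every estimate in Section 3. There are $P^{O(\log n)}$ estimates, each using $P^{O(\log n)}$ draws. Evaluating a probe anywhere in a descent requires one evaluation of $p$. This gives the stated query and expected time bounds.

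**The accurate process.** We analyze the process in which any inaccurate estimate is replaced by the true value, and any sampler that is off by more than a factor $2$ is replaced by an exact one. For a suitable $\zeta$, it agrees with the real process with probability at least $0.99$. We stop the real process if it exceeds the query bound or $100$ times the expected running time. This adds at most $0.01$ to the failure probability.

### A.3 The Descent Bound

Assume that the layers below $h$ are covered. For a heavy gate $A$ at a node $v$ of those layers, put $f_A=\tilde m_A/Q_v$ and define

$$\Phi_A=\min_{\alpha}\Big\{\Big\|f_A-\sum_{u\in U_v}\alpha_uu\Big\|_{Q_v}^2+\sum_{u\in U_v}\alpha_u^2\Big\}.$$

At the minimizer, let $a_A=\sum_u\alpha_uu$ and $e_A=f_A-a_A$. The choice $\alpha=0$ shows that $\Phi_A\le\Lambda$. A dictionary has at most $J$ entries, so

$$\|a_A\|_{Q_v}\le2\sqrt\Lambda,\qquad \sum_u|\alpha_u|\le\sqrt{J\Lambda}.\tag{13}$$

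The *deficiency* of $A$ on a probe $r$ is $d_A(r)=\langle r,Q_ve_A\rangle$. Appending a probe $u$ to $U_v$ decreases $\Phi_A$ by at least $d_A(u)^2/2$. To see this, keep the old coefficients and give $u$ the coefficient $d_A(u)/2$.

The total potential $\Phi=\sum_A\Phi_A$ is nonnegative, starts at no more than $N\Lambda$, and never increases during a run.

**Lemma A.2.** *Let $A$ be a heavy gate at a node $v$ of layer $t$. The following hold for every probe $r$ and every state of the dictionaries.*

*(i) If $t<h$ and $\Delta$ is the decrease of $\Phi$ during $\mathrm{Descend}(v,r)$, then*

$$|d_A(r)|\le2\Gamma^t\sqrt{\mathbb E\Delta}+4\delta_t,$$

*where the deficiency is measured before the call.*

*(ii) Let $t\le h$ and let $A$ be a non-leaf. Condition on Step 1 of a call to Fit at $v$. If $\Delta'$ is the decrease of $\Phi$ during Step 2, then*

$$|\langle r-\hat r,m'_A\rangle|\le\Gamma^t\sqrt{\mathbb E\Delta'}+25\sqrt\Lambda\,\delta_{t-1}.$$

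**Proof.** At a leaf, $r$ itself is appended, so $d_A(r)^2\le2\Delta$ and (i) holds. This includes all gates of layer $0$. We proceed by induction on $t$.

*Part (ii).* Put $s=r-\hat r$. By convexity, it suffices to bound $|\langle s,\tilde m_1\otimes\tilde m_2\rangle|$ for two heavy gates, indexed $1$ and $2$, on a split $(X,Y)$. Expand

$$\tilde m_1\otimes\tilde m_2=Q_Xe_1\otimes Q_Yf_2\;+\;Q_Xa_1\otimes Q_Ye_2\;+\;Q_Xa_1\otimes Q_Ya_2 .$$

By Eqs. 12 and 13, the last term contributes at most $\theta J\Lambda=\delta_0$.

Let $s_y=s(\cdot,y)/2$. By Cauchy–Schwarz, the first term contributes at most

$$2\Big|\sum_yQ_Y(y)f_2(y)\,d_1(s_y)\Big|\le2\sqrt\Lambda\,\Big(\sum_yQ_Y(y)\,d_1(s_y)^2\Big)^{1/2}.$$

Step 2 selects the split $(X,Y)$ and the string $y$ with probability at least $Q_Y(y)/(2n^4)$. Part (i) in layer $t-1$ and Minkowski's inequality therefore give

$$\Big(\sum_yQ_Y(y)\,d_1(s_y)^2\Big)^{1/2}\le2\Gamma^{t-1}\sqrt{2n^4\,\mathbb E\Delta'}+4\delta_{t-1}.$$

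The second term is bounded in the same way, using the split $(Y,X)$ and $\|a_1\|_{Q_X}\le2\sqrt\Lambda$. The total is at most

$$6\sqrt\Lambda\,\Big(2\Gamma^{t-1}\sqrt{2n^4\,\mathbb E\Delta'}+4\delta_{t-1}\Big)+\delta_0 .$$

Since $\Gamma\ge17n^2\sqrt\Lambda$, this proves (ii).

*Part (i).* For a non-leaf gate, write

$$d_A(r)=d_A(\hat r)+\langle s,m'_A\rangle-\langle s,m'_A-\tilde m_A\rangle-\langle s,Q_va_A\rangle .$$

We bound the four terms in absolute value.

- The first is at most $\sqrt{2\Delta}$, because $\hat r$ is appended to $U_v$.
- The second is bounded by (ii).
- The third is at most $2\delta_t$, by Eq. 9 and $|s|\le2$.
- The fourth is at most $\theta\sqrt{J\Lambda}\le\delta_0$, by Eqs. 12 and 13.

Take expectations, and use $\Delta'\le\Delta$ and Jensen's inequality:

$$|d_A(r)|\le(\sqrt2+\Gamma^t)\sqrt{\mathbb E\Delta}+25\sqrt\Lambda\,\delta_{t-1}+2\delta_t+\delta_0 .$$

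Since $\delta_t=\Gamma\delta_{t-1}$ and $\Gamma\ge25\sqrt\Lambda$, this proves (i). □

**Proof of Lemma 3.3.** Write $\mu=\mu_v$ and $\gamma=m'_A/\mu$. For every split, $\mu\ge Q_X\otimes Q_Y/n^4$. Convexity and Eq. 9 then give $\|\gamma\|_\mu^2\le n^4\Lambda^2$. Because $\gamma\ge0$, Eq. 4 implies

$$\|\omega_{k+1}-\gamma\|_\mu^2\le\|\omega_k-\gamma\|_\mu^2-\frac2{\sqrt J}\langle\hat r_k,m'_A-\mu\omega_k\rangle+\frac1J .$$

Summing over $k$ yields

$$\frac1J\sum_k\langle\hat r_k,m'_A-\mu\omega_k\rangle\le\frac{n^4\Lambda^2}{\sqrt J}\le\delta_0 .$$

It remains to replace $\hat r_k$ by $r_k$. Eq. 12 gives $|\langle r_k-\hat r_k,\mu\omega_k\rangle|\le\theta\sqrt J\le\delta_0$. The decreases of $\Phi$ over the run sum to at most $N\Lambda$. Lemma A.2(ii) and Jensen's inequality thus give

$$\mathbb E\,\frac1J\sum_k|\langle r_k-\hat r_k,m'_A\rangle|\le\Gamma^h\sqrt{N\Lambda/J}+25\sqrt\Lambda\,\delta_{h-1}\le\delta_0+25\sqrt\Lambda\,\delta_{h-1}.$$

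The left side of Eq. 10 is therefore bounded by a nonnegative random variable of mean at most $28\sqrt\Lambda\,\delta_{h-1}$. By Markov's inequality, with probability at least $1-1/(100N)$ it is at most

$$2800N\sqrt\Lambda\,\delta_{h-1}\le\frac{\delta_h}{2L_1}=\frac1{T_h}.\qquad\square$$

### A.4 The Reset Bound

**Proof of Lemma 3.4.** Keep the notation $\mu$ and $\gamma$, and put $T=T_h$ and $\bar\omega=\bar\omega_b$. Substitute Eq. 5 into Eq. 10 and multiply by $T$. We have $|m'_A|\le1$ and

$$\Big\langle\frac{\beta}{\omega_k+\beta/T},\,\mu\omega_k\Big\rangle\le|b|\le2L .$$

The map $\omega\mapsto\beta/(\omega+\beta/T)$ is convex, so averaging over $k$ gives

$$\Big\langle\frac{\beta}{\bar\omega+\beta/T},\,m'_A\Big\rangle+\langle\bar\omega,\mu\rangle\le2L+2=L_1 .\tag{14}$$

The fraction is nondecreasing in $\beta$, and $\beta\ge\gamma$ because $b\ge m_A\ge m'_A$. Hence Eq. 14 also holds with $\gamma$ in place of $\beta$.

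Define $\tilde m_A=m'_A\,\mathbf 1\{\gamma\le T\bar\omega\}$. On the discarded set the fraction is at least $T/2$, so

$$|m'_A-\tilde m_A|\le2L_1/T=\delta_h .$$

On the support of $\tilde m_A$ the fraction is at least $\gamma/(2\bar\omega)$, so $\sum_x\tilde m_A^2/(\mu\bar\omega)\le2L_1$. Eq. 14 also gives $\hat Z_b\le2(L_1+1)\le4L_1$. By Eq. 6, $Q_v\ge\mu\bar\omega/(8ML_1)$, and therefore

$$\sum_x\frac{\tilde m_A(x)^2}{Q_v(x)}\le16ML_1^2\le\Lambda .\qquad\square$$

### A.5 Proofs of the Theorems

**Proof of Theorem 3.1.** Assume the event of Lemma 3.2, and choose one envelope for each heavy gate. Apply Lemmas 3.3 and 3.4 to layers $1,\dots,D-1$ in turn, conditioning each time on the earlier layers. Then apply Lemma 3.3 to the root gate in the final run. At most $N$ events are involved, so all hold with probability at least $0.99$. Let $m'$ and $\mu$ be the measures at the root.

*Lost mass.* Let $m^-_A$ be the part of $m_A$ generated without visiting a light gate. At the root, $|m-m^-|\le\sum_{A\text{ light}}w_A\le\varepsilon/4$. Let $\ell_h$ be the largest value of $|m^-_A-\tilde m_A|$ in layer $h$. Then $\ell_0=0$ and $\ell_h\le2\ell_{h-1}+\delta_h$, so $\ell_h\le2\delta_h$. It follows that

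$$|m-m'|\le\varepsilon/4+2\ell_{D-1}\le\varepsilon/4+\delta_D .\tag{15}$$

*The final run.* For a measure $\sigma$, define the convex function

$$\Psi(\sigma)=\sum_z\big(p(z)-\sigma(z)\big)_++(|\sigma|-1)_+ .$$

For $\sigma\ne0$ we have $\mathrm{TV}(p,\sigma/|\sigma|)\le\Psi(\sigma)$, since normalization removes at most $(|\sigma|-1)_+$ mass. Put $\sigma_k=\mu\omega_k$. Then

$$\sum_z(p-\sigma_k)_+\le\sum_z(p-m')_++\langle\mathbf 1\{\sigma_k<p\},\,m'-\sigma_k\rangle .$$

The definition of $\chi_k$ and the bound $|m'|\le1$ give

$$(|\sigma_k|-1)_+\le\chi_k\big(|\sigma_k|-|m'|\big)+\delta_D .$$

Add these inequalities and average over $k$. Eqs. 7, 10 and 15, together with $1/T_D\le\delta_D$, yield

$$\Psi(\mu\bar\omega)\le\sum_z(p-m')_++2\delta_D\le\mathrm{TV}(p,m)+\varepsilon/4+3\delta_D .$$

Adding $\delta_D\mu$ increases $\Psi$ by at most $\delta_D=\varepsilon/16$. Hence $\mathrm{TV}(p,q^\circ)\le\mathrm{TV}(p,m)+\varepsilon/2$.

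*Autoregressive form.* Use Lemma A.1 with $\eta=\varepsilon/(4n)$ to obtain an estimate $\hat Z(x)$ of the final measure of each prefix $x$. Truncating the running time and taking a median of $O(n\log V)$ repetitions gives a worst-case time bound and failure probability at most $V^{-n}/200$. There are at most $2V^n$ prefixes, so one random seed works for all of them with probability at least $0.99$. Store this seed and set

$$q(a\mid x)=\frac{\hat Z(xa)}{\sum_{a'}\hat Z(xa')}.$$

Then $q\ge e^{-2n\eta}q^\circ$, so $\mathrm{TV}(q,q^\circ)\le\varepsilon/2$. Including the two events of Appendix A.2, the total failure probability is at most $0.05$. □

**Proof of Theorem 3.2.** Following Liu & Moitra (2024), we simulate exact queries to a nearby distribution. Let $\eta=\varepsilon/(nV)$. When a prefix $x$ is first queried, draw $O(\eta^{-2}n\log V)$ next tokens and store their frequencies $g(a\mid x)$. This is equivalent to drawing the frequencies of all prefixes in advance. With probability at least $0.99$, all of them are within $\eta$ of the truth.

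Answer queries with

$$\hat p(a\mid x)=\frac{g(a\mid x)+\eta}{1+V\eta}\ge\frac{p(a\mid x)}{1+\varepsilon/n}.$$

Then $\hat p\ge e^{-\varepsilon}p$ on $\Sigma^n$. Thus $m\le2K\hat p$ and $\mathrm{TV}(p,\hat p)\le\varepsilon$. Apply Theorem 3.1 to $\hat p$ with $2K$ in place of $K$, and use the triangle inequality twice. □

**Proof of Theorem 3.3.** Each round verifies the root and $B-1$ drafted tokens. Speculative sampling is exact for every drafter, and it rejects a token tested at prefix $x$ with probability $\mathrm{TV}(p(\cdot\mid x),q(\cdot\mid x))$ (Leviathan et al., 2023). A round without a rejection commits $B$ tokens or finishes the string. So the number of rounds is at most $\lceil n/B\rceil$ plus the number of rejections.

As in Yin et al. (2024), we count rejections by position. The probability of a rejection at position $t+1$ is at most

$$\frac12\sum_{x\in\Sigma^t}\sum_{a}\big|p(xa)-p(x)q(a\mid x)\big|\le\frac12\sum_{x,a}|p(xa)-q(xa)|+\frac12\sum_x|q(x)-p(x)|\le2\,\mathrm{TV}(p,q).$$

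Summing over the $n$ positions proves the bound. □

### A.6 Scope of the Results

The algorithm chooses its uncommitted branches deliberately. We do not claim that a best-first tree would produce them. Evaluating one such branch takes a single round if $B\ge n$. Otherwise it takes $\lceil n/B\rceil$ rounds and requires keeping that branch's cache.

The guarantees concern sampling from a fixed prompt. They tolerate mass added to a grammar, but not arbitrary deletion of its mass. The constants are far too large for deployment, and we make no claim about wall-clock speed.
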